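\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\E{{\mathbb E}}
\def\e{\varepsilon}
\def\tv{d_{\rm TV}}

\begin{document}
\title{Predictive learnability along a random walk:\\ the problem of Aldous and Vazirani}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aldous and Vazirani replaced the independent examples of the PAC model with a reversible Markov chain on a very large number $N$ of states, assuming nothing about mixing. They showed that the Occam algorithm, which predicts with the first consistent hypothesis on a list, still learns if the list is monotone. We settle the general case in the negative: the algorithm can err at $99\%$ of the first $T$ steps, even though $N$ and the length of the list are polynomial in $T$. Learning is nevertheless possible. Inspired by Pestov's treatment of exchangeable inputs, we prove an approximate de Finetti theorem for reversible chains observed along a Cantor set of times. It turns every PAC learning rule into a predictor for the Markovian model, at a quasi-polynomial cost. This cost is necessary. For classes of fixed VC dimension $d$, the worst-case sample complexity is $(\ln N)^{\log_2d+O(1)}$ as $N\to\infty$. If one-way functions exist, then polynomial-time PAC learnability does not imply polynomial-time learnability in the Markovian model.
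\end{abstract}

\section{Introduction}

When data inputs are i.i.d., the predictive value of Occam's razor is a theorem: a consistent hypothesis chosen from a list of length $M$ is accurate after about $\ln M$ examples \cite{BEHW}. In 1990, Aldous and Vazirani \cite{AV} took up the question of what remains of this when the examples sit at the vertices of an exponentially large graph and are met along a random walk. They considered the algorithm which, after each mistake, moves to the next hypothesis on the list that agrees with all the data. For lists satisfying a monotonicity condition, they bounded the number of mistakes in $T$ steps by $O(\sqrt T\log(1/\pi_i))$, where $\pi_i$ is the stationary probability of the initial state. The mixing time, which can be exponentially large, does not enter. The general case was left open, and to our knowledge it has remained so.

Later work has put additional assumptions on the chain. Gamarnik \cite{Gam} treats all classes of finite VC dimension, with a sample size proportional to the inverse spectral gap. For the walk on the Boolean cube, dependence can even help the learner \cite{BFH,ELSW}. The halving algorithm \cite{Lit} needs no assumption on the inputs, but it requires a finite class and a vote among all the consistent hypotheses. It says nothing about general VC classes, or about efficient learning rules.

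The difficulty is that a slowly mixing walk sees only a small part of its state space, so the target cannot be learned with respect to the stationary distribution. Pestov \cite{Pes}, building on Berti and Rigo \cite{BR}, overcame the same obstacle for exchangeable inputs. His idea was to ask only for the label of the next input, and to use de Finetti's theorem: a distribution-free guarantee holds in every i.i.d.\ component of a mixture, and therefore in the mixture itself. Shalizi and Kontorovich \cite{SK} carried the decomposition over to mixtures of mixing processes.

An irreducible chain has no nontrivial ergodic decomposition, and its inputs are far from exchangeable. We show that Pestov's argument applies all the same, once most of the past is discarded. If a reversible chain is sampled along a suitable Cantor set of past times, then the sample and the present state together are close to a mixture of i.i.d.\ sequences (Theorem \ref{th:df}). Consequently, a rule which needs $s$ independent examples yields a predictor which needs $(\ln N\cdot\ln s)^{O(\ln s)}$ steps of a stationary chain with $N$ states, at any fixed accuracy (Theorem \ref{th:main}).

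Two negative results complete the answer. No predictor can avoid a superpolynomial cost, either statistically or computationally (Theorem \ref{th:lower}). The original algorithm of \cite{AV}, which uses all of the past, does far worse: it can be wrong at almost every step for a time exponential in $\ln(MN)$ (Theorem \ref{th:occam}).

\section{Setting for learning along a walk}

A \emph{concept class} $\mathscr C$ is a family of functions from a domain $\Omega$ to $\{0,1\}$, which we also view as subsets of $\Omega$. A \emph{learning rule} $\mathcal L$, possibly randomized, assigns such a function to each labelled sample. We say that $\mathcal L$ has \emph{error $\e$ at sample size $s$} if for every $f\in\mathscr C$ and every finitely supported law $\theta$ on $\Omega$, the hypothesis built from $s$ independent $\theta$-distributed points labelled by $f$ misclassifies one more such point with probability at most $\e$.

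An \emph{environment} consists of a Markov chain $(Y_t)_{t\ge0}$ on a set $V$ of $N$ states and a \emph{placement} $\varphi\colon V\to\Omega$. The transition matrix $P$ is irreducible, and reversible with respect to its stationary law $\pi$. The data inputs are $X_t=\varphi(Y_t)$. The law $\mu$ of $Y_0$ is arbitrary. The environment has \emph{size at most} $\Lambda$, where $\Lambda\geq1$, if
\[\ln N+D(\mu\Vert\pi)\le\Lambda,\]
with $D$ the relative entropy. The left side is $\ln N$ for a stationary chain, and $\ln(N/\pi_i)$ for a chain started at $i$. Since the relative entropy to $\pi$ does not increase with time,
\begin{equation}\label{eq:size}
\E\ln(1/\pi(Y_t))\le\Lambda\quad\mbox{for all }t.
\end{equation}

At time $t$, a \emph{predictor} sees $X_t$ and the pairs $(X_i,f(X_i))$, $i<t$, and guesses $f(X_t)$. It may know $\mathscr C$ and $\Lambda$, but is not told the environment. We write $m(T)$ for its expected number of mistakes at times $0,\ldots,T-1$.

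Given a list of hypotheses containing the target, the \emph{Occam algorithm} predicts with the first hypothesis on the list that agrees with all the labels seen so far.

\section{Reversible chains and de Finetti's theorem}

The first step is to show that a stretch of the trajectory can be reversed without this being noticed from the distant past. The use of entropy increments for such purposes goes back to the boundary theory of random walks; see \cite{KV,BDKY}. We denote by $\tv$ the total variation distance between laws.

\begin{lemma}\label{l:rev}
Consider an environment of size at most $\Lambda$, and let $b,\rho$ be positive integers. For $t\ge(\rho+2)b$ put
\[Z_t=(Y_0,\ldots,Y_{t-(\rho+2)b};\ Y_{t-2b},\ldots,Y_t),\]
and let $Z_t^*$ be obtained by reversing the second group. Then the average of $\tv(Z_t,Z_t^*)$ over any interval of at least $\rho b$ such times is at most $2\sqrt{\Lambda/\rho}$.
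\end{lemma}

\begin{IEEEproof}
Let $p_k(y,z)=P^k(y,z)/\pi(z)$, and for $i\le j$ set
\[\Phi(i,j)=\E\ln p_{j-i}(Y_i,Y_j)=\E\ln(1/\pi(Y_j))-H(Y_j\mid Y_i).\]
This is an average of relative entropies, so by (\ref{eq:size}) we have $0\le\Phi\le\Lambda$. For $i\le i'\le j$, the difference $\Phi(i',j)-\Phi(i,j)$ is the conditional mutual information $I(Y_{i'};Y_j\mid Y_i)$, which does not increase with $j$. Hence
\begin{equation}\label{eq:mono}
\Phi(i,u)-\Phi(i,u+b)\le\Phi(i',u)-\Phi(i',u+b)\qquad(i\le i'\le u).
\end{equation}

Write $u=t-2b$ and $g=\rho b$. Let $w(y_0,\ldots,y_{2b})=\pi(y_0)\prod_iP(y_i,y_{i+1})$ be the stationary law of a path, which is invariant under reversal. Given that the first group of $Z_t$ ends in $y$, the second has the law $p_g(y,y_0)\,w(y_0,\ldots,y_{2b})$. Replace this with $p_{g+b}(y,y_b)\,w(y_0,\ldots,y_{2b})$. The result is a probability law, because $y_b$ has law $\pi$ under $w$, and it is invariant under reversal. The relative entropy of the law of $Z_t$ with respect to the modified law is
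\[K_u=\Phi(u-g,u)-\Phi(u-g,u+b).\]
Pinsker's inequality and the triangle inequality give $\tv(Z_t,Z_t^*)\le\sqrt{2K_u}$.

By (\ref{eq:mono}),
\[\rho K_u\le\sum_{k=0}^{\rho-1}\bigl(\Phi(u-kb,u)-\Phi(u-kb,u+b)\bigr).\]
Sum over an interval of $n\ge\rho b$ values of $u$, and group the terms according to $i=u-kb$. There are at most $2n$ values of $i$. For each of them, the terms $\Phi(i,i+kb)-\Phi(i,i+(k+1)b)$ occur for consecutive $k$, and telescope to at most $\Lambda$. So the average of $K_u$ is at most $2\Lambda/\rho$. Jensen's inequality finishes the proof.
\end{IEEEproof}

Fix an integer $R\ge3$, put $a_j=2R^{j-1}$, and define finite Cantor sets of time lags by
\[Q_0=\{0\},\qquad Q_j=Q_{j-1}\cup(a_j-Q_{j-1}).\]
For $j\geq1$, the set $Q_j$ is a symmetric subset of $[0,a_j]$ with $2^j$ elements. As in the finite form of de Finetti's theorem \cite{DF}, the role of the directing measure will be played by an empirical measure:
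\[\theta_t=2^{-h}\sum_{c\in Q_h}\delta_{Y_{t-c}}.\]

\begin{theorem}\label{th:df}
Consider an environment of size at most $\Lambda$, and let $h\geq1$. Let $\tau_1,\ldots,\tau_s$ be uniform on $Q_h\setminus\{0\}$, independent of each other and of the chain. Denote by $\Delta_t$ the total variation distance between the law of
\[(Y_{t-\tau_1},\ldots,Y_{t-\tau_s},Y_t)\]
and the mixture of product measures $\E\,\theta_t^{\otimes(s+1)}$. For every $T\ge4R^h$, the average of $\Delta_t$ over $2R^h\le t<T$ is at most
\[h\sqrt{2\Lambda/(R-2)}+s2^{-h}.\]
For a stationary chain, the bound holds for each $t\geq2R^h$.
\end{theorem}

\begin{IEEEproof}
Let $W(c)=Y_{t-c}$ for $c\in Q_h$. For $1\le j\le h$, let $\kappa_j$ be the permutation of $Q_h$ which acts on $Q_j$ by $c\mapsto a_j-c$ and fixes all other lags. Those other lags are at least $a_{j+1}-a_j=(R-1)a_j$. Thus Lemma \ref{l:rev} applies with $b=R^{j-1}$ and $\rho=2(R-2)$. It shows that $\delta_j(t)=\tv(W,W\circ\kappa_j)$ has average at most $\sqrt{2\Lambda/(R-2)}$.

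Each element of $Q_j\setminus Q_{j-1}$ is the image under $\kappa_j$ of an element of $Q_{j-1}$. So every $c\in Q_h$ equals $\kappa(0)$ for some product $\kappa$ of distinct $\kappa_j$'s. Permuting coordinates preserves total variation distance, so the triangle inequality gives $\tv(W,W\circ\kappa)\le\sum_j\delta_j(t)$. The families $W$ and $W\circ\kappa$ have the same empirical measure. Therefore
\[\tv\bigl((\theta_t,Y_t),(\theta_t,Y_{t-c})\bigr)\le\sum_j\delta_j(t)\quad\mbox{for every }c\in Q_h.\]
The same bound holds for a uniformly random $c$, in which case $Y_{t-c}$ is a draw from $\theta_t$. Adjoining $s$ further independent draws from $\theta_t$ to both pairs does not increase the distance. These draws can be realized with lags uniform on $Q_h$, and excluding the lag $0$ costs at most $s2^{-h}$.

In the stationary case, $\Delta_t$ does not depend on $t$.
\end{IEEEproof}

\section{Predictive learnability}

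\begin{definition}
The \emph{thinned predictor} with parameters $s,h,R$ associated with a rule $\mathcal L$ acts as follows. At a time $t\ge2R^h$ it draws lags $\tau_1,\ldots,\tau_s$ as in Theorem \ref{th:df}, applies $\mathcal L$ to the labelled points $X_{t-\tau_1},\ldots,X_{t-\tau_s}$, and evaluates the hypothesis at $X_t$. At earlier times it guesses $0$.
\end{definition}

The next theorem transfers every distribution-free guarantee to the Markovian model.

\begin{theorem}\label{th:main}
Suppose that $\mathcal L$ has error $\e\in(0,1)$ at sample size $s$ for a class $\mathscr C$. Put
\[h=\lceil\log_2(s/\e)\rceil,\qquad R=2+\lceil2\Lambda h^2/\e^2\rceil.\]
Then for every target in $\mathscr C$, every environment of size at most $\Lambda$, and every $T$, the thinned predictor satisfies
\[m(T)\le3\e T+4R^h.\]
\end{theorem}

\begin{IEEEproof}
We may assume $T\ge4R^h$. If the $s$ training states and the test state have the law $\theta^{\otimes(s+1)}$, the probability of a mistake is at most $\e$, whatever $\theta$ is. It is therefore at most $\e$ under any mixture of such laws, as in \cite{Pes}. So the predictor errs at time $t\ge2R^h$ with probability at most $\e+\Delta_t$. By Theorem \ref{th:df}, the average of $\Delta_t$ is at most $2\e$.
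\end{IEEEproof}

\begin{remark}
If $m(T)\le\e\delta T$, then by Markov's inequality, at a uniformly random time $t<T$ the conditional probability of a mistake given the earlier inputs is at most $\e$ with confidence $1-\delta$. This is predictive PAC learnability in the sense of \cite{Pes}, at a random time.
\end{remark}

\begin{corollary}\label{c:vc}
A class of VC dimension $d\geq1$ has a predictor with $m(T)\le T/4$ in every environment of size at most $\Lambda$, as soon as
\[T\ge64\,(515\Lambda h^2)^h,\qquad h=\lceil\log_2d\rceil+8.\]
The same holds for the thinned Occam algorithm on any list of $M$ hypotheses, with $d=\lceil1+\ln M\rceil$.
\end{corollary}

\begin{IEEEproof}
The one-inclusion rule has error $d/(s+1)$ at sample size $s$ \cite{HLW}. The first consistent hypothesis on a list has error at most $\int_0^\infty\min(1,Me^{-sx})\,dx=(1+\ln M)/s$. Apply Theorem \ref{th:main} with $\e=1/16$ and $s=16d$.
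\end{IEEEproof}

\section{The price of dependence}

We now show that the exponent in Corollary \ref{c:vc} is right up to an additive constant.

\begin{theorem}\label{th:lower}
(a) For all integers $h\ge1$ and $R\ge2$, there are a class of VC dimension at most $2^{h+1}$ and a stationary symmetric chain with
\[\ln N=O\bigl(hR\ln(2h)\ln(hR)\bigr)\]
having the following property. For every predictor and every $T\le R^h/30$, some target and placement give $m(T)\ge0.45\,T$.

(b) If one-way functions exist, there are classes $\mathscr C_n$ of polynomial-time computable concepts, on strings of length polynomial in $n$, which are PAC learnable in polynomial time and have the following property. For every probabilistic polynomial-time predictor, every polynomial $T=T(n)$ and all large $n$, some target and some stationary symmetric environment with $\ln N=O(\ln^2n)$ give $m(T)\ge0.4\,T$.
\end{theorem}

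Part (b) strengthens Blum's separation of PAC learning from learning under an adversarial order of examples \cite{Blum}. Our construction keeps his idea that examples should carry the keys to other examples. The keys are distributed by a variant of the secret sharing scheme of \cite{ISN}, and arranged in a tree as in \cite{GGM}.

\subsection{The concept class}

Let $r=\lceil R\ln(30h)\rceil$, and take a prime $q$ between $30hR$ and $60hR$. For odd $k\geq3$ there is an explicit $q$-regular graph with $2q^k$ vertices and girth at least $k+5$ \cite{LU}. Take $k=2r+1$, and call the vertex set $Z$. Let $\Gamma$ be the set of directed simple paths with at most $r$ edges, single vertices included. By the girth condition, a member of $\Gamma$ is determined by its first and last vertices. The state space is $V=Z^h$, whose size is as required in (a).

We use spaces of bit strings $S_0=\{0,1\},S_1,\ldots,S_h$ and maps $G_j\colon S_j\to S_{j-1}^\Gamma$. For (a), take $S_j=S_{j-1}^\Gamma$ and let $G_j$ be the identity. For (b), take
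\[h=\lceil\log_2n\rceil,\qquad R=\lceil\sqrt h\,\rceil,\qquad S_j=\{0,1\}^n\quad(j\ge1).\]
Then $|\Gamma|\le|Z|^2=n^{o(1)}$ and $\ln N=O(\ln^2n)$, while $R^h$ exceeds every polynomial in $n$. In this case let each $G_j$ be a pseudorandom generator. Generators of any polynomial stretch exist if one-way functions do \cite{HILL}.

Given $\sigma\in S_h$ and a state $v=(z_h,\ldots,z_1)$, put $\sigma_h=\sigma$ and define, for $j=h,\ldots,1$,
\begin{equation}\label{eq:keys}
(\eta^j_\gamma)_{\gamma\in\Gamma}=G_j(\sigma_j),\qquad
\sigma_{j-1}=\bigoplus_{\gamma\text{ ends at }z_j}\eta^j_\gamma .
\end{equation}
The \emph{example} $\varphi_\sigma(v)$ is a string listing $v$ and, for each $j$, all the $\eta^j_\gamma$ with $z_j\notin\gamma$. The \emph{label} of $v$ is the bit $\sigma_0$. The concept $f_\sigma$ is the set of those examples $\varphi_\sigma(v)$ whose label is $1$, and $\mathscr C=\{f_\sigma\colon\sigma\in S_h\}$.

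We define by recursion when a set $A\subseteq Z^j$ \emph{covers} an element of $Z^j$. For $j=0$, this means that $A$ is nonempty. For $j\ge1$, let $F$ be the set of first coordinates of elements of $A$, and let $A_z=\{v'\colon(z,v')\in A\}$. Then $A$ covers $(z,v')$ if
\begin{enumerate}
\item[(i)] $A_z$ covers $v'$, or
\item[(ii)] every $\gamma\in\Gamma$ which misses $z$ or ends at $z$ misses some vertex of $F$.
\end{enumerate}
The empty set covers nothing, every set covers its own elements, and covering is monotone in $A$.

If $A$ covers $v$, the example and label of $v$ can be computed from those of the elements of $A$, without knowing $\sigma$. In case (i), copy the top-level strings from an example with first coordinate $z$, and recurse. In case (ii), the examples contain all the $\eta^j_\gamma$ needed for the top-level strings of $v$ and for $\sigma_{j-1}$, which determines the rest. In setting (b), this takes polynomial time.

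Call $A$ \emph{free} if no $v\in A$ is covered by $A\setminus\{v\}$.

\begin{lemma}\label{l:free}
A free subset of $Z^j$ has at most $2^{j+1}$ elements. Consequently, $\mathscr C$ has VC dimension at most $2^{h+1}$, and it has a learning rule with error $2^{h+1}/(s+1)$ at sample size $s$. In setting (b), the rule runs in polynomial time.
\end{lemma}

\begin{IEEEproof}
The case $j=0$ is clear. If $A$ is free, so is each $A_z$, by (i). This settles the case $|F|\le2$ by induction. Otherwise take three distinct vertices of $F$. Suppose they lie on a path in $\Gamma$, with $z$ between the other two. By the girth condition, every path in $\Gamma$ through those two has $z$ as an interior vertex. By (ii), an element of $A$ with first coordinate $z$ is then covered by the rest, which is impossible. So no path in $\Gamma$ contains all three vertices. Three elements of $A$ with these first coordinates now cover everything by (ii), whence $|A|=3$.

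The learning rule predicts $1$ on a string exactly when the state it names is covered by the states of the positive sample points, the string equals the computed example, and the computed label is $1$. This hypothesis is always contained in the target. Among any $s+1$ points, consider those misclassified when the rule is trained on the other $s$. They are positive, and their states are distinct and form a free set. The error bound follows by symmetry.

Finally, a shattered set is contained in some $f_\sigma$, so it has the form $\varphi_\sigma(A)$. If some $v\in A$ were covered by the rest, every concept containing the other examples would contain $\varphi_\sigma(v)$. Hence $A$ is free.
\end{IEEEproof}

In setting (b) we have $2^{h+1}\le4n$. By Markov's inequality, the class is PAC learnable in polynomial time from $4n/(\e\delta)$ examples.

\subsection{The chain}

At each step, draw an independent \emph{level} $\ell\in\{1,\ldots,h+1\}$ with $\Pr(\ell>j)=R^{-j}$ for $0\le j\le h$. Redraw all the coordinates $z_j$ with $j<\ell$ uniformly and independently. If $\ell\le h$, also move $z_\ell$ to a uniformly random neighbour. This chain is symmetric and irreducible. Start it from the uniform law.

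\begin{IEEEproof}[Proof of Theorem \ref{th:lower}]
Choose $\sigma$ uniformly, and use the target $f_\sigma$ and the placement $\varphi_\sigma$. Fix $t\le R^h/30$. Let $\gamma_j$ be the walk traced by $z_j$ up to time $t$, starting from the last step of level greater than $j$, or from time $0$ if there is none. Call the trajectory \emph{good} if no step of level $h+1$ has occurred and all the $\gamma_j$ belong to $\Gamma$.

A step of level at least $j$ has level greater than $j$ with probability $1/R$. Looking backwards from $t$, we see that $\gamma_j$ has at least $k$ edges with probability at most $(1-1/R)^k$. So it has more than $r$ edges with probability at most $1/(30h)$. Its expected length is at most $R$, so it backtracks with probability at most $R/q\le1/(30h)$. If neither happens, it is a simple path in $\Gamma$. Level $h+1$ occurs with probability at most $1/30$. The trajectory is therefore good with probability at least $0.9$.

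Condition on a good trajectory. Since the paths $\gamma_j$ are simple, downward induction on $j$ shows that the walk has agreed with $Y_t$ in all coordinates above $j$ only since the last step of level greater than $j$. Thus every visited state which agrees with $Y_t$ above $j$ has its $j$-th coordinate on $\gamma_j$. Moreover, $Y_t$ has not been visited before.

Let $\sigma_j,\eta^j_\gamma$ be the strings (\ref{eq:keys}) for the state $Y_t$. We claim that everything the predictor has seen can be computed from the trajectory and
\[\Xi=(\eta^j_\gamma\colon 1\le j\le h,\ \gamma\ne\gamma_j).\]
This is clear for $X_t$. For an earlier state, let $j$ be the highest coordinate where it differs from $Y_t$. For each $i\ge j$, its $i$-th coordinate lies on $\gamma_i$, so its example omits $\eta^i_{\gamma_i}$. Its remaining strings and its label are determined by a sum of $\eta^j_\gamma$ over paths ending at a vertex other than the end of $\gamma_j$. The claim follows.

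For each $j$, the map
\[(\eta^j_\gamma)_{\gamma\in\Gamma}\longmapsto\bigl((\eta^j_\gamma)_{\gamma\ne\gamma_j},\,\sigma_{j-1}\bigr)\]
is a bijection. In setting (a), it follows that $(\Xi,\sigma_0)$ is uniformly distributed. The label $\sigma_0$ is then independent of the predictor's data, and a mistake has conditional probability $1/2$.

In setting (b), replace $G_h(\sigma_h),\ldots,G_1(\sigma_1)$ by uniform strings, in this order. When the $j$-th level is reached, $\sigma_j$ is uniform, is independent of the higher levels of $\Xi$, and is used only through $G_j(\sigma_j)$. A distinguisher can sample a time $t<T$ and the trajectory, test goodness, and simulate the predictor in polynomial time. So each of the $h$ replacements changes the probability of a good trajectory with a mistake by a negligible amount. After the last one, $(\Xi,\sigma_0)$ is uniform.

Averaged over $\sigma$, we thus have $m(T)\ge0.45\,T$ in (a) and $m(T)\ge(0.45-o(1))T$ in (b). Some $\sigma$ attains at least the average.
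\end{IEEEproof}

Let $T(d,N)$ be the least $T_0$ such that every class of VC dimension at most $d$ has a predictor with $m(T)\le T/4$ for all $T\ge T_0$, all targets, and all stationary environments with at most $N$ states.

\begin{corollary}\label{c:sharp}
For each $d\ge4$ there are constants $c_d,C_d>0$ such that for all large $N$,
\[c_d\left(\frac{\ln N}{\ln\ln N}\right)^{\lfloor\log_2d\rfloor-1}\le T(d,N)\le C_d\,(\ln N)^{\lceil\log_2d\rceil+8}.\]
\end{corollary}

The upper bound is Corollary \ref{c:vc}. For the lower bound, apply Theorem \ref{th:lower}(a) with $h=\lfloor\log_2d\rfloor-1$ and with $R$ a small multiple of $\ln N/\ln\ln N$.

\begin{remark}
It matters in (a) that the placement is unknown. A learner who is given the set $\varphi(V)$ can run the halving algorithm on it and make $O(d\ln N)$ mistakes.
\end{remark}

\section{The Occam algorithm without thinning}

\begin{theorem}\label{th:occam}
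For every $\e>0$ there is a constant $C$ such that the following holds for all large $T$. There are a connected regular graph (loops allowed) with at most $T^C$ vertices, and a list of at most $T^C$ hypotheses containing the target, such that along the stationary simple random walk the Occam algorithm has
\[m(T)\ge(1-\e)T.\]
\end{theorem}

The algorithm never makes more than $\min(M,N)$ mistakes, so only the value of $C$ can be improved. In particular, for no $c>0$ is there a mistake bound of the form $T^{1-c}$ times a polynomial in $\ln M$ and $\Lambda$. On the same examples, the thinned Occam algorithm reaches any fixed error rate after $\exp(O((\ln\ln T)^2))$ steps, by Theorem \ref{th:main}.

Here $\Omega=V$, the placement is the identity, and the target is $f\equiv0$. A \emph{query} to a set $A\subseteq V$ is a question of the form ``does $A$ meet $D$?'', where $D\subseteq V$. Write $A_t=\{Y_0,\ldots,Y_t\}$.

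\begin{lemma}\label{l:tree}
Suppose a deterministic procedure makes at most $p$ adaptive queries. There is a list of at most $2^p+1$ hypotheses, containing $f$, such that the Occam algorithm errs at time $t$ whenever the procedure receives different sequences of answers on $A_{t-1}$ and $A_t$.
\end{lemma}

\begin{IEEEproof}
To each leaf of the decision tree, assign the union of the sets $D$ answered ``no'' on the way to it. Order the leaves lexicographically, with ``no'' before ``yes'', and append $f$. The hypothesis of the leaf reached on $A$ is disjoint from $A$. Each earlier leaf has answered ``no'' to a set which meets $A$. So the leaf reached on $A$ gives the first hypothesis consistent with $A$, and this changes only after a mistake.
\end{IEEEproof}

It remains to find a walk whose current position can be recovered from the unordered set $A_t$ with $O(\ln T)$ queries. We will do this by counting boundary crossings modulo $2$.

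\subsection{The graph}

Let $K\ge3$ be a constant to be chosen, and define $L$ by $K(4/3)^{L-1}<T\le K(4/3)^L$. Let $B=\mathbb Z_2^L$, and let $B_k$ be the subgroup of vectors vanishing beyond the $k$-th coordinate. Its cosets are the \emph{cells of height $k$}.

Put $U=\{1,2,3,4\}^L\times B$. For $u=(a,y)\in U$, the \emph{level} $\ell(u)$ is the position of the first $4$ in $a$, or $L$ if there is none. Let $\xi(u)$ be the coordinate projection of $y$ onto $B_{\ell(u)}$. For uniform $u$, we have $\Pr(\ell>k)=(3/4)^k$ when $0\le k<L$, and $\xi$ is uniform on $B_\ell$ given $\ell$.

The vertex set is $V=B\times U\times U$, of size $2^{7L}=T^{O(1)}$. From $(x,u,b)$, the walk makes one of two moves, each with probability $1/2$:
\begin{itemize}
\item a \emph{redraw}, to $(x,u',b)$ with $u'$ uniform;
\item a \emph{jump}, to $(x+\xi(u),u,b')$ with $b'$ uniform.
\end{itemize}
This is the simple random walk on a connected undirected graph of degree $2|U|$. Write $Y_t=(x_t,u_t,b_t)$. A \emph{run} is a maximal stretch of the trajectory without redraws.

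With probability at least $1-T^2/8^L=1-o(1)$, the initial value of $u$ and all the values drawn for it before time $T$ are distinct, and likewise for $b$. Call such a trajectory \emph{generic}. It visits no vertex twice, and different runs have different values of $u$.

For a cell $W$, let $\partial W$ be the set of vertices for which exactly one of $x$ and $x+\xi(u)$ lies in $W$. Each run lies inside $\partial W$ or outside it, and a run with $g$ vertices has $g-1$ jumps. So on a generic trajectory,
\begin{equation}\label{eq:parity}
1_W(x_t)-1_W(x_0)\equiv|\partial W\cap A_t|-|u(\partial W\cap A_t)|\pmod2,
\end{equation}
where $u(\cdot)$ is the projection onto the second coordinate.

If $W$ has height $k<L$, let $D_W$ be the set of vertices such that $\ell(u)>k$ and at least one of $x$, $x+\xi(u)$ lies in $W$. It contains $\partial W$. For $k=0$, it also contains every vertex with $x\in W$.

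\begin{lemma}\label{l:moment}
For every cell $W$ of height $k<L$ and every $t<T$,
\[\E\bigl(|D_W\cap A_t|^2\mid Y_t\bigr)\le2(2+12K)^2.\]
\end{lemma}

\begin{IEEEproof}
Start the walk at any vertex, and let $\nu$ count its visits to $D_W$ before time $T$. Number the runs $0,1,2,\ldots$. Their lengths are independent of each other and of the values of $u$, with mean $2$. A run displaces $x$ by $\xi(u)$ if its number of jumps is odd, which has probability $1/3$. Otherwise it leaves $x$ in place.

For $i\geq1$, let $J_i$ be the highest level among the runs $1,\ldots,i-1$ with an odd number of jumps, or $0$ if there is none. Given all lengths and levels, the value of $x$ at the start of run $i$ is uniform on a cell of height $J_i$. It therefore lies in any prescribed cell of height $k$ with probability at most
\[\E\min(1,2^{k-J_i})\le\sum_{j=k}^L2^{k-j}\Pr(J_i\le j).\]
This starting value is independent of the length of run $i$ and of its value of $u$.

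For $j<L$ we have $\Pr(J_i\le j)=(1-\frac13(3/4)^j)^{i-1}$. For $j=L$ we use the bound on $T$. In both cases $\sum_{i=1}^T\Pr(J_i\le j)\le K(4/3)^j$. A run lies in $D_W$ only if its level exceeds $k$ and it starts with $x\in W\cup(W+\xi(u))$. Hence
\[\E\nu\le2+4\,(3/4)^k\sum_{j\ge k}2^{k-j}K(4/3)^j=2+12K.\]
As this holds for every starting vertex, the Markov property gives $\E\nu^2\le2(2+12K)^2$. By reversibility and stationarity, $Y_t,Y_{t-1},\ldots,Y_0$ is, given $Y_t$, a walk started at $Y_t$.
\end{IEEEproof}

\subsection{The search}

We first describe a randomized subroutine for finding $r=|\chi(D\cap A)|$, where $D\subseteq V$ and a map $\chi$ on $D$ are given. Assign a fresh random infinite bit string to each value of $\chi$. At stage $i=1,2,\ldots$, find the prefixes of length $3i$ which occur among the strings of $\chi(D\cap A)$. This is done by querying the eight extensions of each prefix from the previous stage, starting with the empty prefix. Stop at the first stage with fewer than $i$ prefixes, and return $i-1$.

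The subroutine stops by stage $r+1$, so it never overestimates and makes at most $8(r+1)^2$ queries. It can stop at a stage $i\le r$ only if two of $i$ fixed strings agree in their first $3i$ bits. Its probability of error is thus at most $\sum_i\binom i28^{-i}<1/20$.

To \emph{test} a cell $W$, estimate the two cardinalities in (\ref{eq:parity}) in this way. The cell \emph{passes} if their difference is odd. If the trajectory is generic and $x_0\notin W$, the test decides whether $x_t\in W$ with error at most $1/10$.

Let $k_0$ be another constant, and call the cells of height $L-k_0$ \emph{roots}. In each root we run the noisy binary search of Feige, Raghavan, Peleg and Upfal \cite{FRPU}. Form the binary tree of subcells of the root, and extend each singleton by an infinite chain of copies of itself. Start at the root. In each round, test the children of the current node and move to the first one that passes. If none passes, move to the parent, or stay put at the root.

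Perform $10L$ rounds. If the final node is a singleton $\{x\}$, count the vertices of $A$ with first coordinate $x$, taking the maximum of $\lceil\ln(1/\e)\rceil$ calls of the subroutine. Output $x$ and this count.

\begin{IEEEproof}[Proof of Theorem \ref{th:occam}]
We may assume that $\e$ is small. Fix $t$ with $\e T\le t<T$.

\emph{The starting point lies in another root.} Split the first $t$ steps into triples. A triple consists of a redraw to level $L$, a jump and a redraw with probability $\frac18(3/4)^{L-1}$. There are at least $\e T/4$ triples, so one of this kind occurs except with probability $e^{-\e K/32}$. Given move types and levels which include such a triple, $x_t-x_0$ is uniform on $B$. Choose $K$ and $k_0$ so that $e^{-\e K/32}+2^{-k_0}\le\e$. Then the event $\mathcal E$ that the trajectory is generic and $x_0,x_t$ lie in different roots has probability at least $1-\e-o(1)$.

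\emph{The search finds $x_t$.} Condition on a trajectory in $\mathcal E$, and consider the search on $A_t$ in the root containing $x_t$. The nodes containing $x_t$ form a ray. Let $e(W)$ be the distance from a node $W$ to this ray, and let $\psi(W)$ be the depth of the nearest node of the ray minus $e(W)$. Whatever has happened before, a round is free of errors with probability at least $4/5$, and then it raises $\psi$ by $1$. No round lowers $\psi$ by more than $1$. With probability $1-o(1)$, at least $6L$ rounds are free of errors. Then $\psi\geq2L$ at the end, so the final node is a copy of $\{x_t\}$. Except with further probability $\e$, the output is
\[(x_t,n_t),\qquad n_t=|\{i\le t\colon x_i=x_t\}|.\]

\emph{The search is short.} Under the same conditioning, $4^{-\psi}$ is a supermartingale. So from any moment on, $\psi$ drops by $j$ with probability at most $4^{-j}$. To reach $W$, the search must first pass through the nearest node of the ray. Hence $W$ is reached with probability at most $4^{-e(W)}$. After each visit, the search leaves $W$ forever with probability at least $\frac45\cdot\frac34$. The expected number of visits to $W$ is therefore at most $2\cdot4^{-e(W)}$.

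A round at $W$ makes at most $16\sum_{W'}(1+|D_{W'}\cap A_t|)^2$ queries, where $W'$ ranges over the children of $W$. The root and the function $e$ are determined by $Y_t$. At most $(10L+1)2^j$ nodes of depth at most $10L$ have $e(W)=j$. Sum over $W$, condition on $Y_t$, and apply Lemma \ref{l:moment}. The expected number of queries made by the rounds on $\mathcal E$ is $O(L)$. By the same lemma, the final count at $\{x_t\}$ takes $O(1)$ queries in expectation. By Markov's inequality, there is a constant $C'$ such that stopping the search after $C'L$ queries adds at most $\e$ to its probability of failure.

\emph{Counting the mistakes.} Run the stopped search in all $2^{k_0}$ roots. This procedure makes $O(L)=O(\ln T)$ queries. We have shown that, on $A_t$, the search in the root of $x_t$ outputs $(x_t,n_t)$ with probability at least $1-4\e$ for large $T$.

Use the same random bits on $A_{t-1}$ and on $A_t$. The points $x_{t-1}$ and $x_t$ lie in the same root except with probability at most $(3/4)^{L-k_0}$, and we always have $(x_{t-1},n_{t-1})\ne(x_t,n_t)$. So for $\e T+1\le t<T$, the two sequences of answers differ with probability at least $1-9\e$. Fix the random bits so that the expected number of such times is at least $(1-11\e)T$. Lemma \ref{l:tree} gives a list of length $T^{O(1)}$ with $m(T)\ge(1-11\e)T$. Replacing $\e$ by $\e/11$ completes the proof.
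\end{IEEEproof}

\section{Conclusion}

In the model of Aldous and Vazirani, the simplest explanation of all the data can predict badly for an exponentially long time. The simplest explanation of a suitably chosen part of the data predicts well after a quasi-polynomial time, because that part is nearly exchangeable with the point to be predicted. In general, no method reduces the cost of passing from independent to Markovian inputs to a polynomial.

Three questions remain. What is the exact exponent of $\ln N$ in Corollary \ref{c:sharp}? Do natural classes, such as half-spaces in $\mathbb R^d$, admit a sample complexity polynomial in $d$ and $\Lambda$? Which conditions on a list of hypotheses, weaker than monotonicity, allow the Occam algorithm to succeed without thinning?

\end{document}
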